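\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\title{The DFT Length Decides Between Linear and Quadratic Sampling in Compressive Multichannel Blind Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver array that does not know its transmit pulse can still identify $L$-sparse coprime filters from a few Fourier coefficients of the outputs. Mulleti, Lee, and Eldar proved that $2L^2$ coefficients per channel suffice and that $2L$ are necessary. We study how far the sufficient condition can be improved when the coefficients form an arbitrary fixed subset of an $M$-point discrete Fourier transform (DFT), and all such filters of length $M_x\geq 2L^2$ must be identified from noiseless data. Suppose first that $|M-2M_x|\leq 1$, as in their circular convolution theorem and their experiments. If $2L$ divides $M$, then no subset with fewer than $2L^2$ elements works, so their bound is exactly optimal. If $M$ is a power of two, the optimum is $(2-o(1))L^2$. In contrast, $16L$ coefficients suffice for every prime $M\geq 4L^4$. More generally, when no prime factor of $M$ is close to $2L^2$, the optimum is $L\min\{L,F\}$ to within a factor $\mathcal{O}(\log M)$, where $F$ is the part of $M$ composed of primes up to $2L^2$. As $L$ grows, the bound $2L^2$ is asymptotically optimal for about $72\%$ of all lengths. Finally, when $M$ exceeds $2M_x$ by a fixed factor, $\mathcal{O}(L\log L)$ coefficients suffice.
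\end{abstract}

\section{Introduction}
In radar, sonar, and ultrasound, several receivers record echoes of one pulse from a small number of reflectors. Each recording is the convolution of the pulse with a sparse filter. When the shape of the pulse is unknown, finding the filters is a sparse multichannel blind deconvolution (MBD) problem. The cost of a receiver grows with the number of measurements it takes, so one would like to know the smallest number that determines the filters.

Mulleti, Lee, and Eldar \cite{mle} posed this question for partial Fourier measurements and called it \emph{compressive MBD}. Using the cross-convolution identity of Xu et al. \cite{xu}, they showed that every coprime pair of $L$-sparse filters is determined by $2L^2$ suitably chosen Fourier coefficients per channel. They also showed that fewer than $2L$ never suffice. The same gap remains in later work on continuous-time signals \cite{mle2} and on general compression filters \cite{tolo}.

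There are reasons to expect a linear answer. The filters have only $2L$ nonzero taps. Linear counts are known for blind deconvolution with generic dictionaries \cite{llb,kech}. Moreover, exhaustive search in \cite{mle} recovered random $4$-sparse filters from $8$ coefficients. These results leave three questions open.
\begin{enumerate}
\item Is the quadratic count needed in the worst case?
\item If it is needed for consecutive frequencies, can a better choice of frequencies avoid it?
\item Can additional channels avoid it?
\end{enumerate}

We address these questions for filters of length $M_x\geq 2L^2$ and frequencies chosen in advance from an $M$-point DFT grid. We call the grid \emph{critical} if $|M-2M_x|\leq1$. This case includes the shortest grid allowed in \cite{mle}, the grid of its circular convolution theorem, and the grid of its experiments with sparse filters.

First, we show that on a critical grid with $2L\mid M$, every choice of fewer than $2L^2$ frequencies fails. The constant $2$ is also asymptotically sharp on critical grids whose length is a power of two. These bounds apply to each channel separately, for any number of jointly coprime channels.

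Second, we identify what makes a length expensive. Let $F$ be the largest divisor of $M$ with no prime factor above $2L^2$. On a critical grid with no prime factor near $2L^2$, the optimal count is $L\min\{L,F\}$ up to a factor $\mathcal{O}(\log M)$. It is linear for large prime lengths, and every exponent between $1$ and $2$ occurs. This dependence is caused by the unknown source. With a known source, $2L$ consecutive frequencies are optimal for every $M$.

Third, we show that oversampling the grid by a fixed factor reduces the count to $\mathcal{O}(L\log L)$. For powers of two, we determine the transition from quadratic to nearly linear behavior up to a factor $\mathcal{O}(\log L)$.

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:results} states the results and derives them from four lemmas. We discuss earlier work in Section~\ref{sec:prior} and give an explicit ambiguous instance in Section~\ref{sec:example}. The four lemmas are proved in Section~\ref{sec:proofs}.

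We write $[M]=\{0,\dots,M-1\}$ and represent a sequence $x$ by $X(z)=\sum_m x[m]z^m$. With $\zeta=e^{-\mathrm{j}2\pi/M}$, its $k$th DFT coefficient is $X(\zeta^k)$. We say that $X$ vanishes on $\K\subseteq\mathbb{Z}_M$ if $X(\zeta^k)=0$ for all $k\in\K$. The number of nonzero coefficients of $X$ is $\|X\|_0$. Logarithms are natural, and
\[
T=2L^2,\qquad E_a(u)=1+u+\dots+u^{a-1}.
\]

\section{Compressive MBD from DFT Measurements}
\label{sec:problem}
\subsection{Problem Statement}
We assume throughout that
\begin{equation}
L\geq2,\qquad M_x\geq 2L^2,\qquad M\geq 2M_x-1.
\label{eq:standing}
\end{equation}
The last inequality prevents aliasing of the convolution of two filters, as is required in \cite{mle}.

A \emph{design} for $N\geq2$ channels is a list of sets $\K_1,\dots,\K_N\subseteq\mathbb{Z}_M$. For a finitely supported source $s$ and filters $x_1,\dots,x_N$, all complex-valued, the measurements are
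\begin{equation}
S(\zeta^k)X_n(\zeta^k),\qquad k\in\K_n,\quad n=1,\dots,N.
\label{eq:meas}
\end{equation}
An instance is \emph{admissible} if it satisfies the following conditions, which are (A1), (A3), and (A4) of \cite{mle}.
\begin{description}
\item[(H1)] \textbf{Sparsity:} each $x_n$ is supported in $[M_x]$, and $\|X_n\|_0\leq L$.
\item[(H2)] \textbf{Joint coprimeness:} no $z\neq0$ is a zero of all of $X_1,\dots,X_N$.
\item[(H3)] \textbf{Non-vanishing source:} $S(\zeta^k)\neq0$ at every sampled frequency.
\end{description}

\begin{defn}[Identifying Design]
A design is identifying if any two admissible instances $(s,\{x_n\})$ and $(\hat s,\{\hat x_n\})$ with the same measurements satisfy $\hat X_n=cz^mX_n$ for all $n$, for some $c\neq0$ and $m\in\mathbb{Z}$. We denote by $K^*=K^*(L,M_x,M)$ the smallest size of a set $\K$ for which the two-channel design $(\K,\K)$ is identifying.
\end{defn}

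This is identifiability of the filters up to scaling and shift, as in \cite[Def.~2]{mle}. Our lower bounds therefore also apply when the source must be recovered. The minimum is taken over all sets, including the universal sets used in \cite{mle}.

\subsection{Cross Polynomials}
A \emph{cross polynomial} is a polynomial
\begin{equation}
Q=X_1\hat X_2-X_2\hat X_1
\label{eq:Q}
\end{equation}
formed from four filters that satisfy (H1). It has at most $T$ terms and degree at most $2M_x-2<M$. We call $\K$ \emph{detecting} if no nonzero cross polynomial vanishes on $\K$. The first part of the next lemma is the argument of \cite{xu,mle}.

\begin{lemma}
\label{lem:cross}
\begin{enumerate}
\item If $\K$ is detecting, then $(\K,\dots,\K)$ is identifying for every $N\geq2$.
\item Let $(X_1,X_2)$ and $(\hat X_1,\hat X_2)$ each satisfy (H1) and (H2). Suppose that $Q\neq0$ vanishes on $\K$, and that $X_2$ and $\hat X_2$ have the same zeros among the $M$th roots of unity. Then no design in which some channel uses $\K$ is identifying.
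\end{enumerate}
\end{lemma}
\begin{proof}
1) Equal measurements and (H3) imply that each $X_n\hat X_{n'}-X_{n'}\hat X_n$ vanishes on $\K$, and hence is zero. By (H2) there are Laurent polynomials $U_n$ with $\sum_nU_nX_n=1$. Then $H=\sum_nU_n\hat X_n$ satisfies $HX_n=\hat X_n$ for all $n$. By (H2) for the second instance, $H$ has no zero in $\mathbb{C}\setminus\{0\}$, so it is a monomial.

2) Put $X_1$ in the channel that uses $\K$ and $X_2$ in every other channel, and take $S=1$. Arrange $\hat X_1$ and $\hat X_2$ in the same way. For $k\in\K$, the vectors $(X_1,X_2)(\zeta^k)$ and $(\hat X_1,\hat X_2)(\zeta^k)$ are nonzero and linearly dependent. Thus the first is $\lambda_k\neq0$ times the second. For $k\notin\K$, choose $\lambda_k\neq0$ with $X_2(\zeta^k)=\lambda_k\hat X_2(\zeta^k)$. Let $\hat S$ interpolate the values $\lambda_k$ at the points $\zeta^k$. The two instances are admissible and have equal measurements. They are not related by scaling and shift, because $Q\neq0$.
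\end{proof}

By the Vandermonde determinant, $[T]$ is detecting. This recovers the bound $K^*\leq2L^2$ of \cite{mle}.

The lower bounds below do not rely on long sources. The source $\hat s$ in Lemma~\ref{lem:cross} can be supported in $[M]$. If all channels use $\K$, only $|\K|$ values need to be interpolated, and length $|\K|$ suffices.

\section{Necessary and Sufficient Numbers of Measurements}
\label{sec:results}
\subsection{Sharpness of the Quadratic Bound}

\begin{theorem}[Optimality of $2L^2$]
\label{thm:sharp}
Assume \eqref{eq:standing} and let the grid be critical.
\begin{enumerate}
\item If $2L$ divides $M$, then $K^*=2L^2$.
\item If $M$ has a divisor in $[L\log^2L,\,L^2/\log L]$, then $K^*=(2-o(1))L^2$ as $L\to\infty$, uniformly in $M$. In particular, this holds when $M$ is a power of two.
\end{enumerate}
\end{theorem}

The proof uses Dirac combs. If $D\mid M$, the DFT of a comb with $D$ teeth is supported on one residue class modulo $D$. No single filter can be such a comb, because a filter covers only about half of the period. However, the two products in \eqref{eq:Q} can each supply about half of the teeth. We describe this by a polynomial identity.

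\begin{defn}[Tiling]
An integer $D\geq2$ has a $b$-tiling if
\begin{equation}
E_D(u)=A_1(u)B_1(u)+u^hA_2(u)B_2(u)
\label{eq:tiling}
\end{equation}
for an integer $h\geq0$ and nonzero polynomials with coefficients in $\{0,1\}$ such that, for $i=1,2$,
\begin{enumerate}
\item $\|A_i\|_0\leq L$ and $\|B_i\|_0\leq b$;
\item $A_i$ and $B_i$ have degree at most $(D-1)/2$;
\item $B_i$ does not vanish at any $D$th root of unity.
\end{enumerate}
\end{defn}

The three conditions ensure sparsity, short support, and coprimeness, respectively. When $b$ is small, the unused taps can cancel measurements in the one class that the comb does not cancel.

\begin{lemma}
\label{lem:comb}
Let $\K$ be the set used by any one channel of an identifying design. Then $|\K|\geq2L$. Suppose further that a divisor $D$ of $M$ has a $b$-tiling, and that the integer $\ell\geq1$ satisfies $b\ell\leq L$ and
\begin{equation}
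M/D\geq M-2M_x+2\ell.
\label{eq:room}
\end{equation}
Then $\K$ has at least $\ell$ elements in every residue class modulo $D$, so $|\K|\geq D\ell$. On a critical grid, \eqref{eq:room} follows from the other hypotheses.
\end{lemma}

\begin{lemma}
\label{lem:tilings}
Fix $0<\delta<1$. In parts 3 and 4, let $L$ be sufficiently large in terms of $\delta$.
\begin{enumerate}
\item Every $D$ with $2\leq D\leq2L$ has a $1$-tiling.
\item If $2L<D\leq L^2/8$ and $b=\lceil2D/L\rceil$ is coprime to $D$, then $D$ has a $b$-tiling.
\item Every $D\in[L\log^2L,\,L^2/\log L]$ has a $b$-tiling for some $b\leq(1+2\delta)D/(2L)$.
\item Every prime $D\in(L^2/8,\,(2-\delta)L^2]$ has an $L$-tiling.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Section~\ref{sec:proofs}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Lemma~\ref{lem:tilings}(1) and Lemma~\ref{lem:comb} with $\ell=L$ give
\begin{equation}
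K^*\geq DL\quad\text{for every divisor $D\leq2L$ of $M$}.
\label{eq:DL}
\end{equation}
For $D=1$ this follows from $K^*\geq2L$. Taking $D=2L$ proves part 1.

For part 2, use Lemma~\ref{lem:tilings}(3) and $\ell=\lfloor L/b\rfloor$. For large $L$ we obtain
\[
K^*\geq\frac{DL}{b}-D\geq\frac{2L^2}{1+2\delta}-\frac{L^2}{\log L},
\]
and $\delta$ is arbitrary. For large $L$ the stated interval contains a power of two, which divides every power of two $M\geq4L^2-1$.
\end{proof}

\subsection{Dependence on the DFT Length}
Recall that $F$ is the largest divisor of $M$ whose prime factors are all at most $2L^2$.

\begin{theorem}[General Lengths]
\label{thm:law}
Assume \eqref{eq:standing}.
\begin{enumerate}
\item Fix $0<\delta<1$. Suppose that the grid is critical and that $M$ has no prime factor strictly between $(2-\delta)L^2$ and $(2+\delta)L^2$. Then
\[
c_\delta L\min\{L,F\}\leq K^*\leq C_\delta L\min\{L,F\log M\},
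\]
where $c_\delta,C_\delta>0$ depend only on $\delta$.
\item If $M/F$ is a positive power of a prime $p\geq4L^4$, then $K^*\leq58LF$. If $M\geq4L^4$ is prime, then $K^*\leq16L$.
\end{enumerate}
\end{theorem}

The cutoff $2L^2$ in the definition of $F$ is a sharp threshold. For example, take a critical grid with $M=p^2$ and $p$ prime. Then $K^*$ is of order $L^2$ when $p\leq(2-\delta)L^2$, and is $\mathcal{O}(L\log p)$ when $p\geq(2+\delta)L^2$.

The upper bounds come from the next lemma, proved in Section~\ref{sec:proofs}. Put $\Lambda=T^{T^2}$. Let $w$ be the number of distinct prime factors of $M/F$, where all those above $\Lambda$ are together counted as one.

\begin{lemma}
\label{lem:upper}
Suppose that $F<M$. Let $p$ be the least prime factor of $M/F$, and let $R=\min\{p,T^2\}$. There is a detecting set of size at most
\begin{equation}
F\left\lceil\frac{58Lw\log T}{\log(R/T)}\right\rceil.
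\label{eq:upper}
\end{equation}
If $M\geq T^2$ is prime, there is one of size at most $16L$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Part 2 is Lemma~\ref{lem:upper} with $w=1$ and $R=T^2$. For the upper bound in part 1, the bound $K^*\leq2L^2$ suffices if $F=M$. Otherwise $R/T\geq1+\delta/2$ and $T^w\leq M$, so \eqref{eq:upper} is at most $C_\delta LF\log M$.

For the lower bound we may assume that $L$ is large, since $K^*\geq2L$. We first claim that $K^*\geq L^2/4$ whenever $M$ has a divisor in $[L/4,L^2/8]$.

Let $D$ be the smallest such divisor. If $D\leq2L$, apply \eqref{eq:DL}. Otherwise $b=\lceil2D/L\rceil<5D/(2L)$. A prime $p\leq b$ cannot divide $D$, since $D/p>2L/5$ would contradict minimality. Thus $b$ is coprime to $D$. Lemma~\ref{lem:tilings}(2) and Lemma~\ref{lem:comb} give
\[
K^*\geq D\lfloor L/b\rfloor\geq\tfrac25L^2-\tfrac18L^2>\tfrac14L^2,
\]
which proves the claim.

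If $F\leq2L$, then \eqref{eq:DL} gives $K^*\geq LF$. Suppose that $F>2L$, and let $p$ be the largest prime factor of $F$.
\begin{itemize}
\item If $p>L^2/8$, then $p\leq(2-\delta)L^2$ by hypothesis. Lemma~\ref{lem:tilings}(4) and Lemma~\ref{lem:comb} with $\ell=1$ give $K^*>L^2/8$.
\item If $L/4\leq p\leq L^2/8$, the claim applies.
\item If $p<L/4$, multiply the prime factors of $F$, with multiplicity, until the product first reaches $L/4$. This divisor is below $L^2/16$, and the claim applies. \qedhere
\end{itemize}
\end{proof}

We can now say how often each behavior occurs. For fixed $L$, let $M$ range over the integers $M\geq4L^2$, with $M_x=\lfloor M/2\rfloor$. A property has \emph{limiting density} $\rho$ if the upper and lower natural densities of the lengths satisfying it both tend to $\rho$ as $L\to\infty$. Let $\gamma$ be Euler's constant.

\begin{cor}[Distribution over Critical Lengths]
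\label{cor:density}
Fix $a,\delta\in(0,1)$.
\begin{enumerate}
\item The property $K^*\leq L^{1+a}$ has limiting density $ae^{-\gamma}/2$.
\item The property $K^*\geq(2-\delta)L^2$ has limiting density $1-e^{-\gamma}/2=0.719\ldots$
\end{enumerate}
\end{cor}
\begin{proof}
We use Mertens' estimates \cite{mv}:
\begin{align*}
\sum_{p\leq y}1/p&=\log\log y+\text{const}+\mathcal{O}(1/\log y),\\
\prod_{p\leq y}(1-1/p)&=(e^{-\gamma}+o(1))/\log y.
\end{align*}
For $y\leq T$, the lengths with $F\leq y$ have density
\begin{equation}
\sum_{f\leq y}\frac1f\prod_{p\leq T}\Big(1-\frac1p\Big).
\label{eq:density}
\end{equation}
This tends to $ae^{-\gamma}/2$ when $y=L^{a+o(1)}$, for any $0<a\leq1$.

Discard the lengths that have a prime factor in
\[
[L/\log^3L,\,L\log^2L]\cup[L^2/\log L,\,4L^2].
\]
Their density is $\mathcal{O}(\log\log L/\log L)$. Discard also those with more than $\log^2L$ distinct prime factors up to $\Lambda$. The mean number of these factors is $\sum_{p\leq\Lambda}1/p=\mathcal{O}(\log L)$. By Markov's inequality, this second set has density $\mathcal{O}(1/\log L)$.

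For the remaining lengths, Theorem~\ref{thm:law} and Lemma~\ref{lem:upper} give
\[
cL\min\{L,F\}\leq K^*\leq CLF\log^3L
\]
with absolute constants. For large $L$, the property in part 1 therefore holds if $F\leq L^a/\log^4L$ and fails if $F\geq L^a\log L$. Part 1 follows from \eqref{eq:density}.

Similarly, the property in part 2 fails if $F\leq L/\log^4L$. Suppose that $F\geq L\log^2L$. Either $F$ has a prime factor in $(L\log^2L,\,L^2/\log L)$, or all its prime factors are below $L/\log^3L$. In the second case, multiplying them until the product first reaches $L\log^2L$ gives a divisor below $L^2/\log L$. Theorem~\ref{thm:sharp}(2) applies in both cases. Part 2 follows from \eqref{eq:density} with $a=1$.
\end{proof}

\subsection{Extension to Oversampled Grids}
The comb construction needs a cross polynomial that spans almost the whole period. We measure the fraction that it cannot span by
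\[
\varepsilon=1-\frac{2M_x-2}{M}\in(0,1).
\]

\begin{theorem}[Oversampling]
\label{thm:pad}
Assume \eqref{eq:standing}. For every $M$,
\[
K^*\leq\min\big\{2L^2,\ \lceil116L\varepsilon^{-1}\log(2L^2)\rceil\big\}.
\]
If $M$ is a power of two, then $K^*\geq\frac14L\min\{L,\varepsilon^{-1}\}$.
\end{theorem}

The upper bound follows from the next lemma, also proved in Section~\ref{sec:proofs}.

\begin{lemma}
\label{lem:pad}
There is a detecting set of size at most $\lceil116L\varepsilon^{-1}\log T\rceil$.
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:pad}]
If $\varepsilon^{-1}<4$, use $K^*\geq2L$. Otherwise let $D\geq2$ be the largest power of two not exceeding $\min\{L,1/(2\varepsilon)\}$. Then $D\mid M$, and $M/(2D)$ is at least both $\varepsilon M$ and $2L-2$. Hence
\[
M/D\geq\varepsilon M+2L-2=M-2M_x+2L.
\]
Lemma~\ref{lem:tilings}(1) and Lemma~\ref{lem:comb} give $K^*\geq DL$. Finally, $D\geq\frac14\min\{L,\varepsilon^{-1}\}$.
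\end{proof}

\subsection{Extension to More Than Two Channels}
The effect of additional channels depends on which filters the model requires to be coprime.

\begin{theorem}[Many Channels]
\label{thm:many}
Assume \eqref{eq:standing} and let $N\geq2$.
\begin{enumerate}
\item Under (H1)--(H3), each lower bound in Theorems~\ref{thm:sharp}--\ref{thm:pad} holds, with the same hypotheses, for every $|\K_n|$ of an identifying design. Each upper bound is met by a set common to all channels. In particular, on a critical grid with $2L\mid M$, the minimum of $\sum_n|\K_n|$ is $2NL^2$.
\item Suppose that admissibility also requires $X_1$ and $X_2$ to be coprime. On a critical grid with $2L\mid M$, the minimum of $\sum_n|\K_n|$ is $4L^2+2L(N-2)$.
\item Suppose that admissibility requires all filters to be pairwise coprime, and that $L\geq4$. If $(\K,\dots,\K)$ is identifying, then $|\K|\geq K^*(\lfloor L/2\rfloor,M_x,M)$.
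\end{enumerate}
\end{theorem}
\begin{proof}
1) All our lower bounds come from Lemma~\ref{lem:comb}, which applies to each channel. All our upper bounds come from detecting sets.

2) The total is attained by \cite[Thm.~2]{mle}, with $\K_1=\K_2=[T]$ and $\K_n=[2L]$ for $n\geq3$. When Lemma~\ref{lem:cross}(2) is applied to channel $1$ or $2$, these two channels carry a coprime pair in both instances. Hence $|\K_1|,|\K_2|\geq2L^2$ as before. The instances that prove $|\K_n|\geq2L$ in Section~\ref{ssec:comb} have the filter $1$ in all other channels, so they also remain admissible.

3) For a smaller $\K$, there are two inequivalent admissible two-channel instances of sparsity $\lfloor L/2\rfloor$ with equal measurements. Keep their sources, and put $X_1+nX_2$ and $\hat X_1+n\hat X_2$ in channel $n$. These filters are $L$-sparse and give equal measurements. Any two channels are an invertible linear transformation of the original pair. The new instances are therefore pairwise coprime and inequivalent.
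\end{proof}

\section{Comparison With Prior Art}
\label{sec:prior}
\subsection{Comparison with Results on Blind Deconvolution}
The closest result is \cite[Thm.~1]{mle}, which gives $2L\leq K^*\leq2L^2$. The necessary conditions in \cite{mle2,tolo} are also linear. We are not aware of a published superlinear lower bound for this problem. Theorems~\ref{thm:sharp} and~\ref{thm:law} show that neither end of the interval can be improved in order without a condition on the grid. The upper end cannot be lowered even by one.

For $N$ channels, \cite[Thm.~2]{mle} uses $4L^2+2L(N-2)$ measurements in total. Its proof, and the text introducing it, assume that the two heavily sampled channels are coprime. Its statement in the January 2020 version lists only joint coprimeness. Theorem~\ref{thm:many}(1) shows that the stronger assumption is needed. Theorem~\ref{thm:many}(2) shows that, with this assumption, the total is optimal on critical grids with $2L\mid M$.

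The linear bounds of Li et al. \cite{llb} and of Kech and Krahmer \cite{kech} concern generic dictionaries and do not cover a fixed DFT. Periodic supports appear as an obstruction to calibration from full DFT data in \cite{llb2}. Ambiguities in sparse single-channel deconvolution are constructed in \cite{cm}. Our filters are identifiable from the full DFT, so their ambiguity is due entirely to compression.

\subsection{Relation to Uncertainty Principles}
Dirac combs are the extremal signals of the Donoho--Stark uncertainty principle \cite{ds}. They give lower bounds for random Fourier sampling \cite{crt}, and universal sets must be evenly distributed over residue classes \cite{acm}. Tao \cite{tao} and Meshulam \cite{mesh} showed how the uncertainty principle depends on the divisors of the length. Our constructions build on these ideas and on mixed-radix factorizations of intervals \cite{db}. The new step is to realize a comb, multiplied by a free polynomial, as the cross polynomial of short coprime filters. This makes the divisors affect even the best sampling set.

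Our upper bounds follow the hitting-set approach of Heintz and Schnorr \cite{hs} and the double-sampling argument for $\varepsilon$-nets \cite{hw}. The determinant argument in Section~\ref{ssec:upper} adapts a known proof of Chebotar\"ev's theorem; see \cite{ei}. The resulting zero count is a version of Meshulam's inequality for a subset of the frequencies.

\section{An Explicit Example}
\label{sec:example}
The exhaustive search in \cite{mle} uses $L=4$, $M_x=32$, $M=64$, and $\K=\{1,\dots,K\}$. It succeeds on random filters at $K=8$. With the same parameters, let
\begin{align*}
X_1&=1+z^8+z^{16}+z^{24},\\
X_2&=z^{25}+z^{27}+z^{29}+z^{31},\\
\hat X_1&=-(z^7+z^{15}+z^{23}+z^{31}),\\
\hat X_2&=1+z^2+z^4+z^6.
\end{align*}
Every nonzero root of $X_2$ or $\hat X_2$ satisfies $z^8=1$. At such a point $|X_1|=|\hat X_1|=4$, so both pairs are coprime. Direct multiplication gives
\[
Q=1+z^2+z^4+\dots+z^{62}.
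\]
Take $S=\hat X_1+c\hat X_2$ and $\hat S=X_1+cX_2$. By coprimeness, neither source vanishes on the grid, except for finitely many $c$. Moreover,
\[
SX_1-\hat S\hat X_1=cQ,\qquad SX_2-\hat S\hat X_2=-Q.
\]
The two instances thus have equal measurements at all frequencies except $k=0$ and $k=32$. In particular, $K=31$ does not suffice, even when all nonzero taps equal $\pm1$.

\section{Proofs of Lemmas \ref{lem:comb} to \ref{lem:pad}}
\label{sec:proofs}
\subsection{Proof of Lemma~\ref{lem:comb}}
\label{ssec:comb}
Suppose that $|\K|<2L$. The polynomial $\prod_{k\in\K}(z-\zeta^k)$ has degree below $2L\leq M_x$. It can therefore be written as $X_1-\hat X_1$ with both filters satisfying (H1). Taking $X_2=\hat X_2=1$ contradicts Lemma~\ref{lem:cross}(2).

Now suppose that the class $r$ modulo $D$ contains fewer than $\ell$ elements of $\K$. The substitution $z\mapsto\zeta^{-r}z$ preserves supports and coprimeness and translates the frequencies by $r$. We may thus assume that $r=0$. Put $d=M/D$ and
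\[
G(z)=\prod_{k\in\K,\ D\mid k}(z-\zeta^k).
\]
Then $\deg G\leq\ell-1$ and $\|G\|_0\leq\ell$. Define
\[
\tilde A_i(z)=A_i(z^d),\qquad \tilde B_i(z)=B_i(z^d)G(z).
\]

\emph{Sparsity and support:} These four polynomials are $L$-sparse. By \eqref{eq:room}, their degrees are at most
\[
(M-d)/2+\ell-1\leq M_x-1.
\]
There is no cancellation in \eqref{eq:tiling}, so $h+\deg A_2+\deg B_2\leq D-1$. Consequently,
\[
hd+\deg\tilde A_2+\deg\tilde B_2\leq M-d+\ell-1\leq2M_x-2.
\]
We can therefore write $hd=\alpha+\beta$ with integers $0\leq\alpha\leq M_x-1-\deg\tilde A_2$ and $0\leq\beta\leq M_x-1-\deg\tilde B_2$. The filters
\[
(X_1,X_2)=(\tilde A_1,\,z^\beta\tilde B_2),\qquad
(\hat X_1,\hat X_2)=(-z^\alpha\tilde A_2,\,\tilde B_1)
\]
satisfy (H1).

\emph{Coprimeness:} At a root of $G$ we have $z^d=1$, so $\tilde A_i(z)=A_i(1)>0$. By \eqref{eq:tiling}, a common root of $A_1$ and $B_2$, or of $A_2$ and $B_1$, would be a root of $E_D$. This is excluded by the third tiling condition. Thus both pairs satisfy (H2). The same condition shows that, among the $M$th roots of unity, $X_2$ and $\hat X_2$ vanish exactly at the roots of $G$.

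\emph{Ambiguity:} By \eqref{eq:tiling},
\[
Q(z)=G(z)E_D(z^d)\neq0.
\]
The second factor vanishes at $\zeta^k$ whenever $D\nmid k$. The first vanishes at the remaining elements of $\K$. This contradicts Lemma~\ref{lem:cross}(2).

\emph{Critical grids:} Setting $u=1$ in \eqref{eq:tiling} gives $D\leq2Lb$, so $D\ell\leq2L^2\leq M_x$. With $\sigma=M-2M_x\in\{-1,0,1\}$, we get $d\geq2\ell+\sigma/D$. Since $d$ is an integer, $d\geq2\ell+\sigma$, which is \eqref{eq:room}. \qed

\subsection{Proof of Lemma~\ref{lem:tilings}}
For part 1, take $h=\lceil D/2\rceil$, $A_1=E_h$, $A_2=E_{D-h}$, and $B_1=B_2=1$.

The other parts share one construction. Suppose that positive integers $a_1,b_1,a_2,b_2$ satisfy
\begin{equation}
\begin{gathered}
D=2a_1b_1+a_2b_2,\qquad \gcd(b_1b_2,D)=1,\\
2a_1\leq L,\qquad a_2\leq L,\qquad 2a_1-1\leq a_2b_2\leq D/2.
\end{gathered}
\label{eq:ab}
\end{equation}
Put $h=2a_1b_1$ and
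\begin{align*}
A_1&=E_{a_1}(u)(1+u^{a_1b_1}),& B_1&=E_{b_1}(u^{a_1}),\\
A_2&=E_{a_2}(u),& B_2&=E_{b_2}(u^{a_2}).
\end{align*}
Then $A_1B_1=E_h$ and $A_2B_2=E_{D-h}$, which gives \eqref{eq:tiling}. Both $A_i$ have at most $L$ terms. We have $\deg B_1\leq\deg A_1$ and
\[
2\deg A_1=D-a_2b_2+2a_1-2\leq D-1.
\]
The degrees of $A_2$ and $B_2$ are at most $a_2b_2-1\leq(D-1)/2$. If $B_i(u)=0$, then $u^{a_i}$ is a $b_i$th root of unity other than $1$. Since $\gcd(b_i,D)=1$, this is impossible when $u^D=1$. Thus \eqref{eq:ab} yields a $\max\{b_1,b_2\}$-tiling, and it remains to solve \eqref{eq:ab}.

\emph{Part 2:} Here $L>16$ and $b<L/4+1$. Take $b_1=b$ and $b_2=1$. Choose $a_2\equiv D\pmod{2b}$ with $L-2b+1\leq a_2\leq L$. Then $L/2-1<a_2<D/2$. The number $2a_1=(D-a_2)/b$ is a positive even integer smaller than $L/2$. All conditions in \eqref{eq:ab} follow.

\emph{Part 3:} Put $y=D/(2L)$, so that $\frac12\log^2L\leq y\leq L/(2\log L)$. By the prime number theorem, the interval $[(1+\delta)y,(1+2\delta)y]$ contains $(\delta+o(1))y/\log y$ primes. Only $\mathcal{O}(\log L)$ primes divide $D$. For large $L$, the interval therefore contains distinct odd primes $b_1,b_2$ that do not divide $D$.

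Since $\gcd(b_2,2b_1)=1$, we can choose $a_2$ with
\[
a_2b_2\equiv D\pmod{2b_1},\qquad D/2-2b_1b_2<a_2b_2\leq D/2.
\]
Define $a_1$ by the first equation in \eqref{eq:ab}. As $b_1b_2\leq9y^2=o(D)$, both $a_2b_2$ and $2a_1b_1$ equal $(1+o(1))Ly$. Hence $a_2$ and $2a_1$ are positive and at most $(1+o(1))L/(1+\delta)$. For large $L$ they are at most $L$, and $L\leq a_2b_2$. This proves \eqref{eq:ab}.

\emph{Part 4:} We use a standard consequence of Weil's bound for Kloosterman sums; see \cite{shp}. Let $p$ be prime, let $p\nmid c$, and let $I_1,I_2$ be sets of fewer than $p$ consecutive positive integers. The number of pairs $(a,b)\in I_1\times I_2$ with $ab\equiv c\pmod p$ is
\begin{equation}
|I_1||I_2|/p+\mathcal{O}(p^{1/2+o(1)}),
\label{eq:weil}
\end{equation}
uniformly in $c$, $I_1$, and $I_2$.

Put $y=\sqrt{D/2}>L/4$ and $\kappa=\delta/10$. Since $(1+\kappa)^2(1-\delta/2)\leq1$, we have $(1+\kappa)y\leq L$. For large $L$, choose an odd prime $b_2\in[y,(1+\kappa)y]$. The prime $D$ exceeds $L$, so $b_2\nmid D$. By \eqref{eq:weil}, there are integers $a_1,b_1$ with
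\[
2a_1,\ b_1\in[y,(1+\kappa)y],\qquad 2a_1b_1\equiv D\pmod{b_2},
\]
because the main term has order $\kappa^2y$.

Set $a_2=(D-2a_1b_1)/b_2$. From $y^2\leq2a_1b_1\leq1.21y^2$ we obtain
\[
0.79y^2\leq a_2b_2\leq y^2=D/2.
\]
Thus $0<a_2\leq y\leq L$, and $2a_1\leq L\leq a_2b_2$ for large $L$. Finally, $b_1,b_2\leq L$ are coprime to the prime $D$. \qed

\subsection{A Sampling Lemma}
The remaining two proofs first find a pool of frequencies on which nonzero cross polynomials have few zeros. They then select a small subset of the pool.

The \emph{zero pattern} of a list of polynomials at a point is the set of positions in the list that vanish there. By a theorem of R\'onyai, Babai, and Ganapathy \cite{rbg}, a list of $m$ polynomials of degree at most $\Delta$ in $v$ complex variables has at most
\begin{equation}
\binom{m\Delta+v}{v}\leq(m\Delta+1)^v
\label{eq:rbg}
\end{equation}
zero patterns.

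\begin{lemma}
\label{lem:net}
Let $(P_\rho)_{\rho\in\mathcal{R}}$ be a finite family of polynomials of degree at most $\Delta$ in $v$ variables. Let $\theta,\mu>0$ with $\theta+2\mu<1$. Let $V\subseteq\mathbb{C}^v$ consist of the points at which at most $\theta|\mathcal{R}|$ members vanish. If a positive integer $J$ satisfies
\begin{equation}
\mu^{-1}\big(\lceil J/\mu\rceil\Delta+1\big)^v(\theta+2\mu)^J<1,
\label{eq:net}
\end{equation}
then some subfamily of at most $J$ members has no common zero in $V$.
\end{lemma}
\begin{proof}
Draw $m=\lceil J/\mu\rceil$ members independently and uniformly. Let $\mathcal{E}$ be the event that the first $J$ have a common zero in $V$. Let $\mathcal{E}'$ be the event that some zero pattern of the whole list contains the first $J$ positions and has size at most $(\theta+2\mu)m$.

Fix the first $J$ draws so that $\mathcal{E}$ holds, and fix a common zero in $V$. The expected number of later draws that vanish there is at most $\theta m$. By Markov's inequality, this number is below $(\theta+\mu)m$ with probability at least $\mu/(\theta+\mu)\geq\mu$. Since $J\leq\mu m$, it follows that $\Pr(\mathcal{E}')\geq\mu\Pr(\mathcal{E})$.

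The distribution of the list is unchanged by a uniformly random permutation. For a fixed list and a fixed pattern of size at most $(\theta+2\mu)m$, the permuted pattern contains the first $J$ positions with probability at most $(\theta+2\mu)^J$. By \eqref{eq:rbg},
\[
\Pr(\mathcal{E}')\leq(m\Delta+1)^v(\theta+2\mu)^J.
\]
Now \eqref{eq:net} gives $\Pr(\mathcal{E})<1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper}}
\label{ssec:upper}
Write $M/F=m_1\cdots m_w$ with pairwise coprime factors. Each $m_\nu$ is either a power of a prime that is at least $R$, or has all its prime factors above $\Lambda$. Note that $T<R\leq T^2$.

\emph{Step 1: One factor.} Let $t\leq T$, let $\tau_1,\dots,\tau_t$ be distinct $m_\nu$th roots of unity, and let $0\leq k_1<\dots<k_t<R$. We claim that $\det[\tau_i^{k_j}]\neq0$.

Up to sign, this determinant is the Vandermonde determinant of the $\tau_i$ times a Schur polynomial in the $\tau_i$. The Schur polynomial is a sum of
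\[
W=\prod_{i<j}\frac{k_j-k_i}{j-i}
\]
monomials, counted with repetition \cite{mac}. Its value is thus a sum of $W$ roots of unity of order dividing $m_\nu$. Lam and Leung \cite{ll} proved that such a sum can vanish only if $W$ is a nonnegative integer combination of the prime factors of $m_\nu$.

The positive integer $W$ has no prime factor as large as $R$, which excludes vanishing for the first type of factor. Also $W\leq R^{t(t-1)/2}\leq\Lambda$, which excludes it for the second type. This proves the claim. Consequently, a sum $\sum_{i=1}^tc_i\tau_i^k$ with coefficients not all zero vanishes for at most $t-1$ values $k\in[R]$.

\emph{Step 2: All factors.} Consider a function on $[R]^w$ of the form
\begin{equation}
f(\rho)=\sum_{i=1}^tc_i\prod_{\nu=1}^w\tau_{i\nu}^{\rho_\nu},\qquad 1\leq t\leq T,
\label{eq:f}
\end{equation}
where $c_i\neq0$, $\tau_{i\nu}^{m_\nu}=1$, and the tuples $(\tau_{i\nu})_\nu$ are distinct. We show by induction on $w$ that $f$ vanishes on at most a fraction $(t-1)/R$ of $[R]^w$. Step 1 is the case $w=1$.

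For $w>1$, group the terms by the value of $\tau_{iw}$, obtaining $g$ groups. Any one group has at most $t-g+1$ terms. By induction, its coefficient vanishes for at most a fraction $(t-g)/R$ of the choices of $\rho_1,\dots,\rho_{w-1}$. For every other choice, Step 1 allows at most $g-1$ zeros in $\rho_w$. Adding the two fractions completes the induction.

\emph{Step 3: The pool.} For $r\in[F]$ and $\rho\in[R]^w$, let $k(r,\rho)\in\mathbb{Z}_M$ be congruent to $r$ modulo $F$ and to $\rho_\nu$ modulo $m_\nu$ for each $\nu$. Every $M$th root of unity factors uniquely as $\tau=\tau_0\tau_1\cdots\tau_w$ with $\tau_0^F=1$ and $\tau_\nu^{m_\nu}=1$. Then
\begin{equation}
\tau^{k(r,\rho)}=\tau_0^r\prod_{\nu=1}^w\tau_\nu^{\rho_\nu}.
\label{eq:crt}
\end{equation}

Let $Q$ be a nonzero cross polynomial. Since $\deg Q<M$, there is a class $r$ modulo $F$ on which $Q$ does not vanish identically. Fix this $r$, absorb the factors $\tau_0^r$ into the coefficients, and combine equal terms. At least one term survives, so $Q(\zeta^{k(r,\rho)})$ has the form \eqref{eq:f}. It vanishes for at most a fraction $(T-1)/R$ of all $\rho$.

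By \eqref{eq:crt}, the value of each of the four filters at $\zeta^{k(r,\rho)}$ can be written as $\sum_{i=1}^Lc_i\prod_\nu\tau_{i\nu}^{\rho_\nu}$, with zero coefficients allowed. Regard all these $c_i$ and $\tau_{i\nu}$ as independent complex variables, and substitute the four sums into \eqref{eq:Q}. This defines polynomials $P_\rho$ of degree at most $\Delta=2wR$ in $v=4L(w+1)\leq8Lw$ variables. The family $(P_\rho)$ depends on neither $Q$ nor $r$. With $\theta=(T-1)/R$, each nonzero $Q$ and its chosen class give a point of the set $V$ in Lemma~\ref{lem:net}.

\emph{Step 4: Selection.} Let $J$ be the ceiling in \eqref{eq:upper}. If $J>T$, the detecting set $[T]$ suffices. Otherwise $w\leq J\leq T$. Take $\mu=1/(2R)$, so that $\theta+2\mu=T/R<1$. Since $T\geq8$, we have $\mu^{-1}\leq T^3$ and
\[
\lceil J/\mu\rceil\Delta+1=4R^2Jw+1\leq T^7.
\]
The left side of \eqref{eq:net} is therefore at most
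\[
T^{3+56Lw}(T/R)^J\leq T^{3-2Lw}<1.
\]
Lemma~\ref{lem:net} selects at most $J$ values of $\rho$. The frequencies $k(r,\rho)$, for these $\rho$ and all $r\in[F]$, form a detecting set of size at most $FJ$.

\emph{Prime lengths:} Let $M\geq T^2$ be prime. The prime-power case of Step 1 remains valid with $R=M$. Hence a nonzero cross polynomial has fewer than $T$ zeros on the grid.

There are at most $M^{4L}$ ways to choose four $L$-element sets containing the supports. For each choice, the $M$ values $Q(\zeta^k)$ are quadratic polynomials in $4L$ amplitudes. By \eqref{eq:rbg}, their number of zero patterns is at most
\[
\binom{2M+4L}{4L}\leq\frac{(3M)^{4L}}{(4L)!}\leq M^{4L},
\]
where we used $n!\geq3^n$ for $n\geq8$. Draw $16L$ frequencies independently and uniformly. The probability that they all lie in the zero set of some nonzero cross polynomial is less than $M^{8L}(T/M)^{16L}\leq1$. A detecting set of size at most $16L$ therefore exists. \qed

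\subsection{Proof of Lemma~\ref{lem:pad}}
Let $Q$ be a nonzero cross polynomial, so that $\deg Q\leq(1-\varepsilon)M$. For every positive integer $R$,
\begin{equation}
|\{k\in[R]:Q(\zeta^k)=0\}|\leq T+(1-\varepsilon)R.
\label{eq:strip}
\end{equation}
This is a form of the classical count of zeros of an exponential sum \cite{ps}. We include the argument.

The points $-\mathrm{j}2\pi k/M$, $k\in[R]$, lie inside a horizontal strip of height at most $2\pi R/M$. Choose the strip so that its boundary contains no zero of $f(\xi)=Q(e^\xi)$. Apply the argument principle to a long rectangle cut from this strip.

On the vertical sides, the highest and lowest terms of $Q$ dominate. These sides contribute at most $(2\pi R/M)\deg Q+o(1)$ to the change of argument as the rectangle grows. On a horizontal side, either the real or the imaginary part of $f$ is a nonzero real combination of at most $T$ real exponentials. By Descartes' rule of signs, it has at most $T-1$ zeros. Between these zeros $f$ stays in a half-plane, so the side contributes at most $\pi T$. Adding the contributions and dividing by $2\pi$ proves \eqref{eq:strip}.

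Let $J=\lceil116L\varepsilon^{-1}\log T\rceil$. As before, we may assume that $J\leq T$, and hence that $\varepsilon^{-1}\leq T$. Take $R=\lceil4T/\varepsilon\rceil\leq4T^2$. By \eqref{eq:strip}, $Q$ vanishes for at most a fraction $\theta=1-3\varepsilon/4$ of the indices in $[R]$.

Write the value of each filter at $\zeta^k$ as $\sum_{i=1}^Lc_i\tau_i^k$. Then $Q(\zeta^k)$ is the value of a fixed polynomial $P_k$ of degree at most $\Delta=2R$ in $v=8L$ variables. With $\mu=\varepsilon/8$, we have $\mu^{-1}\leq T^2$ and
\[
\lceil J/\mu\rceil\Delta+1\leq64T^4+1\leq T^7.
\]
The left side of \eqref{eq:net} is at most
\[
T^{2+56L}e^{-\varepsilon J/2}\leq T^{2-2L}<1.
\]
The indices selected by Lemma~\ref{lem:net}, reduced modulo $M$, form the required detecting set. \qed

\section{Conclusions}
On critical DFT grids with $M_x\geq2L^2$, the sufficient condition of Mulleti, Lee, and Eldar is exactly optimal when $2L$ divides the length. It is asymptotically optimal for powers of two and for about $72\%$ of all lengths. For these lengths, a substantial saving in the worst case cannot come from a better fixed choice of frequencies. It can come from a different grid: a large prime length gives a linear count, and a fixed oversampling factor gives a nearly linear one.

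Our sufficient conditions are existence results for noiseless data, and they provide neither an efficient decoder nor a stability bound. It remains open whether the logarithms in Theorems~\ref{thm:law} and~\ref{thm:pad} can be removed, and whether $\mathcal{O}(L)$ consecutive frequencies suffice in the worst case at large prime lengths.

\end{document}
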